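# Posterior Nonconvergence when the Number of Trials is Unknown

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ben-Tal, Brown and Smith showed that when a large sample is known only through averages that conflict with the prior, the posterior concentrates at the minimum relative entropy solution. Their motivating problem leaves the number of trials unknown, but their theorems condition on it. We determine how far the theorems extend when this number has a positive, subexponential prior. The sample space has $m+1$ points, and $k<m$ averages are reported to within a Euclidean tolerance $\epsilon\to0$. No finite sample attains them exactly, so the report forces the sample to be large. The prior has a smooth, strictly convex support that conflicts with the averages.

We show that the posterior converges to the minimum relative entropy solution for every such prior if and only if the directions of the constraint set are spanned by integer vectors. For almost every system of constraints and every such prior, the posterior concentrates for most $\epsilon$, but at a point that wanders over a continuum. For these constraints, a known lower bound $n$ on the number of trials restores convergence exactly when $n^{m+1}\epsilon^k\to\infty$, both limits being taken in logarithmic density.

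## 1. Introduction

A decision maker is often given a summary of a sample instead of the sample. Bayesian inference can proceed by conditioning on the event that the empirical distribution agrees with the summary. Ben-Tal, Brown and Smith [1] studied this posterior when no distribution in the support of the prior agrees with the summary. They showed that as the number of trials grows, the posterior and the empirical distribution converge to the pair of distributions, one from each set, that are closest in relative entropy.

The minimizing pair does not depend on the number of trials. This is part of its appeal, since the problem posed in the introduction of [1] is one in which that number is unknown. A Bayesian in this position must give the number a prior. If the reported averages are precise, and no small sample could have produced them, the sample is certainly large. One would then expect the limit theorems of [1] to apply.

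This paper shows that they usually do not. In the setting of section 2 (a finite sample space, conflicting linear constraints that no sample meets exactly, and a subexponential prior on the sample size), we prove the following.

* The conclusions of [1] hold for all admissible priors exactly when the directions of the constraint set are spanned by integer vectors (Theorem 1). For one average, this says that the statistic is lattice valued. The criterion has no exceptional set of constraints.
* For almost every system of constraints they fail for every admissible prior. For most tolerances the posterior becomes nearly certain of the entire vector of counts, but the corresponding empirical distribution wanders over the whole constraint set (Theorem 2).
* For almost every system, and for every badly approximable one, we find the exact order of the lower bound on the sample size needed to restore the conclusions (Theorem 3).
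* They fail for every admissible prior in an explicit example with three outcomes (Theorem 4).

The cause is that conflict makes each additional trial exponentially costly. The posterior therefore prefers a small sample with a poor relative entropy to a larger sample with the best one. Which small samples fit the report is a question of arithmetic.

Section 2 describes the inference problem, and section 3 reviews related work. Section 4 contains the results and their proofs. Section 5 concludes.

## 2. The Principle of Minimum Relative Entropy with an Unknown Number of Trials

Let the outcomes be $x_0,\dots,x_m$, and put $d=m+1$. Let $\Delta\subset\mathbb R^d$ be the closed probability simplex and $S$ its relative interior. Write $\|\cdot\|$ for the Euclidean norm, $h(z)=\sum_i z_i$, and
$$I(q,p)=\sum_i q_i\ln(q_i/p_i).$$
A *count vector* is a nonzero vector of nonnegative integers. Its *size* is $h(z)$ and its *direction* is $z/h(z)$.

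The distribution $P$ is drawn from a prior, and the number of trials $N\ge1$ is drawn independently. Given both, $N$ independent trials with law $P$ produce a count vector $Z$ and an empirical distribution $V=Z/N$.

The decision maker learns that the sample average of a statistic $f$, with values in $\mathbb R^k$, is within $\epsilon$ of a target $a$. Let $B$ be the $k\times d$ matrix with columns $f(x_i)-a$. The report is then $V\in\Lambda_\epsilon$, where
$$\Lambda_\epsilon=\{q\in\Delta:\|Bq\|\le\epsilon\},\qquad \Lambda=\Lambda_0 .$$
The following assumptions hold throughout.

**(A1)** $B$ has rank $k$, with $1\le k\le m-1$. The set $\Lambda$ meets $S$ and contains no rational point.

**(A2)** The probabilities $w_n=\Pr\{N=n\}$ are positive, and $n^{-1}\ln w_n\to0$.

If $\Lambda$ had a rational point, then $\Pr\{V\in\Lambda\}$ would be positive. The posterior would converge to the posterior given $V\in\Lambda$ and would not concentrate. Under (A1), the smallest sample size consistent with the report tends to infinity as $\epsilon\to0$.

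The space of directions of $\Lambda$ is
$$K=\{v\in\mathbb R^d: Bv=0,\ h(v)=0\},$$
of dimension $m-k\geq 1$.

A prior for $P$ is *admissible* if it is absolutely continuous and its support $\Omega$ is a compact, strictly convex body in $S$, with $C^1$ boundary, disjoint from $\Lambda$. For such a prior put
$$J(q)=\min_{p\in\Omega}I(q,p),\qquad \Phi(z)=h(z)\,J\big(z/h(z)\big).$$
The principle of minimum relative entropy prescribes the pair $(\nu^*,p^*)$ that minimizes $I$ over $\Lambda\times\Omega$. We say that *agreement* holds if, conditionally on the report, $(V,P)\to(\nu^*,p^*)$ in probability as $\epsilon\to0$. This is the analogue of Theorems 1 and 2 of [1].

Some results concern most tolerances rather than all of them. The *density* of a set of tolerances is the limit, as $\tau\to\infty$, of the fraction of $t\in[0,\tau]$ for which $e^{-t}$ is in the set. A function of $\epsilon$ converges *in density* if, for each neighborhood of the limit, it lies outside that neighborhood only on a set of density zero. Limiting distributions of functions of $\epsilon$ use the same averaging.

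## 3. Known Asymptotic Properties of the Principle

For a fixed sampling distribution, convergence of the conditioned empirical distribution to the relative entropy minimizer goes back to Vasicek [2], Van Campenhout and Cover [3], and Csiszár [4]. For completely observed data, concentration of a misspecified posterior is due to Berk [5]. The theorems of [1] combine the two phenomena.

Later work allows the constraint set to shrink. Cattiaux and Gozlan [6] give conditional limit theorems for thin sets, and Oikonomou and Grünwald [7] give explicit bounds for linear constraints with tolerances. Polson and Zantedeschi [8] treat exchangeable sequences under shrinking moment windows, including windows that conflict with the prior. In these papers the number of trials is given. Oikonomou [9] does not fix the total count, but obtains concentration by scaling up constraints on the counts themselves. We know of no earlier limit theorem in which the size of the sample must be inferred from the precision of its averages.

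The closest arithmetic results concern the smallest denominator of a rational point in a small, randomly placed set. Chen and Haynes [10] treat intervals. Marklof [11] obtains limit laws in all dimensions by intersecting a random lattice with a cone. We use the same device, together with Dani's correspondence [12] between approximation and flows on lattices. Shapira and Weiss [13] use such flows to study the directions of best approximation vectors. Our question concerns the position of a rational point along a constraint set that does not shrink to a point.

The pigeonhole and parity arguments in Theorem 1 are in the spirit of Lagarias [14]. The argument with three consecutive vectors in Theorem 4 adapts one of Davenport and Schmidt [15].

## 4. Convergence and Nonconvergence of Limited Information Bayesian Inference

For an admissible prior, fix $\epsilon_0>0$ with $\Lambda_{\epsilon_0}\cap\Omega=\emptyset$. The function $J$ is continuous and positive on $\Lambda_{\epsilon_0}$. Hence $\Phi$ is comparable to $h$ on vectors with directions in that set. The first lemma identifies the minimizers.

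**Lemma 1:** For $q\in\Lambda_{\epsilon_0}$, the minimum defining $J(q)$ is attained at a unique point $\hat p(q)$. The map $\hat p$ is continuous, and it is one-to-one on $\Lambda$. The pair $(\nu^*,p^*)$ is unique, and $p^*=\hat p(\nu^*)$.

*Proof.* No interior point $p$ of $\Omega$ minimizes $I(q,\cdot)$, because $I(q,(1-s)p+sq)\le(1-s)I(q,p)$ for $0<s<1$. The minimizers thus form a convex subset of the boundary, which must be a single point. Continuity follows from uniqueness and compactness. Since $I$ is jointly convex, the same argument shows that $p^*$ is unique. Strict convexity of $I(\cdot,p^*)$ then gives uniqueness of $\nu^*$.

Let $y$ be a normal to $\Omega$ at $p=\hat p(q)$, shifted by a constant vector so that $\sum_i p_iy_i=0$. The Lagrange condition is $q_i/p_i=c+sy_i$, and summing against $p$ gives $c=1$. So $q$ lies on the line through $p$ with direction $(p_iy_i)_i$. If two points of $\Lambda$ lay on this line, we would have $Bp=0$, contrary to $\Lambda\cap\Omega=\emptyset$. ∎

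To allow for a known lower bound $n\ge 1$ on the number of trials, define
$$\mathcal C(\epsilon,n)=\{\text{count vectors }z:\ h(z)\ge n,\ \|Bz\|\le\epsilon h(z)\},\qquad \mathcal C(\epsilon)=\mathcal C(\epsilon,1).$$
These sets are nonempty for $\epsilon>0$. A *sequence of reports* is a sequence $\mathcal C_j=\mathcal C(\epsilon_j,n_j)$ with $\epsilon_j\to0$. Put
$$T_j=\min_{\mathcal C_j}h,\qquad \phi_j=\min_{\mathcal C_j}\Phi .$$
By (A1), $T_j\to\infty$. The next lemma shows that the posterior minimizes $\Phi$, the total relative entropy, over the feasible count vectors.

**Lemma 2:** For every admissible prior, sequence of reports, and $\delta>0$,
$$\Pr\{\Phi(Z)\le(1+\delta)\phi_j,\ \|P-\hat p(V)\|\le\delta\mid Z\in\mathcal C_j\}\to1 .$$

*Proof.* Let $z$ have size $n$ and direction $q\in\Lambda_{\epsilon_0}$. The standard bounds for types [16, Theorem 11.1.4] give
$$w_n(n+1)^{-d}e^{-nI(q,p)}\le\Pr\{Z=z\mid P=p\}\le w_ne^{-nI(q,p)} .$$
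The function $I$ is uniformly continuous on $\Delta\times\Omega$. Balls of any fixed radius centered in $\Omega$ have prior mass bounded below. With (A2), it follows that, uniformly in $q$,
$$\Pr\{Z=z\}=\exp\{-\Phi(z)+o(n)\}. \tag{1}$$

By Lemma 1 and compactness, there is $\gamma>0$ such that $I(q,p)\ge J(q)+\gamma$ whenever $p\in\Omega$ and $\|p-\hat p(q)\|\ge\delta$. Hence
$$\Pr\{\|P-\hat p(V)\|>\delta\mid Z=z\}\le e^{-\gamma n+o(n)} .$$

Choose $\eta\in(0,1/2)$ with $(1-2\eta)(1+\delta)>1+\eta$. For large $j$, (1) places $\Pr\{Z=z\}$ between $e^{-(1+\eta)\Phi(z)}$ and $e^{-(1-\eta)\Phi(z)}$ for all $z\in\mathcal C_j$. The conditional probability that $\Phi(Z)>(1+\delta)\phi_j$ is therefore at most
$$e^{(1+\eta)\phi_j-(1-2\eta)(1+\delta)\phi_j}\sum_{z\in\mathcal C(\epsilon_0)}e^{-\eta\Phi(z)} .$$
The sum is finite and $\phi_j\to\infty$, so this bound tends to zero. ∎

The distance from $V$ to $\Lambda$ tends to zero. Lemmas 1 and 2 thus show that $V\to\nu^*$ if and only if $P\to p^*$. The two conclusions of [1] hold or fail together.

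Call a sequence of reports *flat* if
$$\operatorname{dist}(\nu,\ \mathcal C_j/T_j)\to0\quad\text{for every }\nu\in\Lambda .$$
This says that every direction is nearly achieved by a sample of nearly the smallest size. It suffices to check $\nu\in\Lambda\cap S$, since these points are dense in $\Lambda$. The next lemma removes the prior from the problem.

**Lemma 3:** Along a flat sequence, agreement holds for every admissible prior. If a sequence is not flat, there are an admissible prior, uniform on a ball, and a subsequence along which some neighborhoods of $\nu^*$ and of $p^*$ have conditional probabilities tending to zero.

*Proof.* If the sequence is flat, choose $z_j\in\mathcal C_j$ with $z_j/T_j\to\nu^*$. Then $\phi_j\le T_j(J(\nu^*)+o(1))$. Since $\Phi(Z)\ge T_jJ(V)$, Lemma 2 gives $J(V)\le J(\nu^*)+o(1)$ in probability. Hence $V\to\nu^*$.

Otherwise there are $\nu\in\Lambda\cap S$ and $\gamma>0$ with $\operatorname{dist}(\nu,\mathcal C_j/T_j)\ge\gamma$ along a subsequence. Choose $\delta>0$ so that
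$$\|sq-\nu\|<\gamma\quad\text{whenever } 1\le s\le(1+\delta)^2 \text{ and } \|q-\nu\|\le2\delta. \tag{2}$$
Let $b$ be the first row of $B$, and define
$$p^\lambda_i=\nu_ie^{-\lambda b_i}/c_\lambda,\qquad c_\lambda=\sum_i\nu_ie^{-\lambda b_i}.$$
Since $b\ne0$ and $\sum_i\nu_ib_i=0$, some $b_i$ is negative. So $c_\lambda\to\infty$ as $\lambda\to\infty$. For $q\in\Lambda$,
$$I(q,p^\lambda)=I(q,\nu)+\ln c_\lambda .$$
Fix $\lambda$ with $\max_\Lambda I(\cdot,\nu)<\delta\ln c_\lambda$. Then $p^\lambda\notin\Lambda$, and $\nu$ is the unique minimizer of $I(\cdot,p^\lambda)$ on $\Lambda$.

Take the uniform prior on a small ball about $p^\lambda$. As the radius shrinks, $J\to I(\cdot,p^\lambda)$ uniformly. We can therefore arrange that the prior is admissible and
$$\|\nu^*-\nu\|<\delta,\qquad \max_\Lambda J<(1+\delta)\min_\Lambda J .$$
The second inequality persists on $\Lambda_{\epsilon_j}$ for large $j$. On that set of directions, $\phi_j\le T_j\max J$ and $\Phi(Z)\ge N\min J$. Lemma 2 then shows that $N\le(1+\delta)^2T_j$ with conditional probability tending to one.

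On this event, along the subsequence, (2) forces $\|V-\nu\|>2\delta$, and hence $\|V-\nu^*\|>\delta$. Lemmas 1 and 2 give the corresponding statement for $P$. ∎

These lemmas lead to the first main result.

**Theorem 1 (Exact Criterion for Agreement):** Assume (A1) and (A2), and condition on $V\in\Lambda_\epsilon$.

(a) If $K$ is spanned by integer vectors, agreement holds for every admissible prior.

(b) Otherwise there are an admissible prior and tolerances $\epsilon_j\to0$ along which some neighborhoods of $\nu^*$ and of $p^*$ have conditional probabilities tending to zero.

*Proof.* Write $T(\epsilon)=\min_{\mathcal C(\epsilon)}h$.

(a) Fix $\nu\in\Lambda\cap S$, and let $z\in\mathcal C(\epsilon)$ have size $T=T(\epsilon)$. The matrix $B$ maps $\{h=0\}$ onto $\mathbb R^k$, because $B\nu=0$ and $h(\nu)=1$. So there is a vector $e$ with $h(e)=0$, $Be=Bz/T$ and $\|e\|=O(\epsilon)$.

The vector $T(\nu+e)-z$ lies in $K$. It is therefore within a bounded distance of some $y\in K\cap\mathbb Z^d$. The vector $z+y$ has the same size and the same image under $B$ as $z$, and $(z+y)/T\to\nu$ as $\epsilon\to0$. For small $\epsilon$ it is positive and belongs to $\mathcal C(\epsilon)$. Thus every sequence $\mathcal C(\epsilon_j)$ is flat, and Lemma 3 applies.

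(b) By Lemma 3, it suffices to assume that every sequence $\mathcal C(\epsilon_j)$ is flat and to prove that $K$ is spanned by integer vectors.

Let $t_1<t_2<\cdots$ be the values taken by the nonincreasing function $T$. Put
$$e_l=\min\{\|Bz\|/h(z):\ z\text{ a count vector},\ h(z)\le t_l\}.$$
Then $e_l>0$, $e_l\to0$ and $T(e_l)=t_l$. Moreover $T(\epsilon)\ge t_{l+1}$ for all $\epsilon<e_l$.

*Step 1: $\limsup t_{l+1}/t_l>1$.* Suppose instead that the ratio tends to one. Fix $\nu\in\Lambda\cap S$. By Dirichlet's theorem, there are count vectors arbitrarily close to integer multiples of $\nu$. So $\|Bz\|$ takes arbitrarily small values on count vectors, and by (A1) it never vanishes on them.

Let $y_j$ be a count vector of least size with $\|By_j\|\le1/j$. Put $r_j=h(y_j)$ and $\eta_j=\|By_j\|$. Then $r_j\to\infty$, and
$$\|Bz\|>\eta_j\quad\text{for every count vector $z$ with }h(z)<r_j. \tag{3}$$

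Choose $M$ so that any $M$ points in the ball of radius 2 in $\mathbb R^k$ include two at distance at most 1. For $i=0,\dots,M-1$, put $s_i=1+i/M$, and let $l=l(j,i)$ be the first index with $t_l\ge s_ir_j$. Our supposition gives $t_l/r_j\to s_i$. Since $h(y_j)\le t_l$, we also have $e_l\le\eta_j/r_j$.

Flatness supplies $z_{j,i}\in\mathcal C(e_l)$ with $z_{j,i}/r_j\to s_i\nu$. For large $j$ these vectors have size at most $2r_j$, so $\|Bz_{j,i}\|\le2\eta_j$. Hence there are $i<i'$ for which $z=z_{j,i'}-z_{j,i}$ satisfies $\|Bz\|\le\eta_j$.

But $z/r_j-(s_{i'}-s_i)\nu\to0$, and $1/M\le s_{i'}-s_i\le1-1/M$. So for large $j$, $z$ is a count vector of size less than $r_j$. This contradicts (3).

*Step 2: the jumps force rationality.* By Step 1, there are $c>0$ and infinitely many $l$ with $t_{l+1}\ge(1+c)t_l$. For these $l$, put
$$D_l=\{z\in\mathcal C(e_l):h(z)<t_{l+1}\}.$$
Every $z\in D_l$ satisfies $\|Bz\|=e_lh(z)$. Otherwise we would have $T(\epsilon)<t_{l+1}$ for some $\epsilon<e_l$.

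Let $K_0$ be the real span of $K\cap\mathbb Z^d$. Suppose $z,z'\in D_l$ are congruent modulo 2. Their midpoint is a count vector, and it lies in $D_l$ by convexity. Therefore
$$\|Bz+Bz'\|=\|Bz\|+\|Bz'\| .$$
Since the norm is Euclidean, $Bz$ and $Bz'$ are positive multiples of each other. The vectors $Bz/h(z)$ and $Bz'/h(z')$ both have norm $e_l$, so they are equal. Thus $z/h(z)-z'/h(z')$ is a rational vector of $K$ and lies in $K_0$.

If $K_0\neq K$, choose $2^d+1$ points of $\Lambda$ that are pairwise distinct modulo $K_0$. By flatness, each is a limit of vectors $z/t_l$ with $z\in\mathcal C(e_l)$. These vectors eventually have size less than $(1+c)t_l$, so they lie in $D_l$. Their directions have the same limit.

There are only $2^d$ classes modulo 2. For some two of the chosen points, the approximating vectors are thus congruent for infinitely many $l$. The difference of those two points lies in the closed set $K_0$, a contradiction. Hence $K_0=K$. ∎

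For $k=1$, the criterion says that $f$ is an affine function of an integer-valued statistic. For example, report the arithmetic mean of an unknown number of rolls of a die, with an irrational target in $(1,6)$. Agreement holds for every admissible prior. Now report the mean logarithm of the rolls, with target 1. Assumption (A1) holds because $e$ is transcendental. Agreement fails for some admissible prior, because $\ln3/\ln2$ is irrational.

To describe the failure for typical constraints, we rescale the count vectors. Let $E=\ker B$, and choose a linear projection $\pi$ of $\mathbb R^d$ onto $E$. The map $z\mapsto(\pi z,Bz)$ is invertible, with an inverse of the form $(u,v)\mapsto u+Rv$. For $0<\epsilon\le1$ define
$$\rho=\epsilon^{-k/d},\qquad g_\epsilon z=\Big(\frac{\pi z}{\rho},\frac{Bz}{\epsilon\rho}\Big),\qquad L_\epsilon=g_\epsilon\mathbb Z^d\subset E\times\mathbb R^k .$$
If $g_\epsilon z=(u,v)$, then
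$$z/\rho=u+\epsilon Rv. \tag{4}$$
A nonzero integer vector $z$ belongs to $\mathcal C(\epsilon)$ exactly when $u+\epsilon Rv\ge0$ and $\|v\|\le h(u+\epsilon Rv)$. In that case
$$\|g_\epsilon z\|\le C\,h(z)/\rho, \tag{5}$$
with $C$ independent of $\epsilon$. At $\epsilon=0$ the two inequalities define the cone
$$\Gamma=\{(u,v)\in E\times\mathbb R^k:\ u\ge0,\ \|v\|\le h(u)\}.$$
Its interior is nonempty and is given by the corresponding strict inequalities. The *direction* of a nonzero point of $\Gamma$ is $u/h(u)\in\Lambda$.

All the lattices $L_\epsilon$ have the same covolume. Let $\mathcal L$ be the space of lattices with that covolume, and let $\sigma$ be its invariant probability measure. We use three standard facts.

**(F1)** A subset of $\mathcal L$ is relatively compact exactly when the lengths of its nonzero lattice vectors are bounded below. On such a set the covering radii are bounded above. These are consequences of the theorems of Mahler and Minkowski [17].

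**(F2)** If $g$ has Haar measure on $SL_d(\mathbb R)$, the image under $g$ of a fixed nonzero vector has a law absolutely continuous on $\mathbb R^d$. Since $d\ge3$, the image of a fixed linearly independent pair has a law absolutely continuous on $\mathbb R^{2d}$. Both statements follow from transitivity of the action. In particular, $\sigma$-almost every lattice has no nonzero point in a given null set.

**(F3)** Every nontrivial one-parameter diagonal subgroup acts ergodically on $(\mathcal L,\sigma)$ [18]. By Birkhoff's theorem, almost every forward orbit is equidistributed.

Call $B$ *typical* if, for some $\pi$, the lattices $L_\epsilon$ have limiting distribution $\sigma$. Lebesgue-almost every $B$ satisfying (A1) is typical. Indeed, by (F3) and Fubini's theorem, almost every $B$ can be completed to an invertible matrix $\binom GB$ whose lattice has an equidistributed orbit under
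$$\operatorname{diag}\big(e^{-kt/d}I_{d-k},\ e^{(d-k)t/d}I_k\big).$$
Identify $E$ with $\mathbb R^{d-k}$ through $G$, and take $\pi=(G|_E)^{-1}G$. The orbit is then $L_{e^{-t}}$. Typicality does not depend on either prior.

For small $\epsilon$, let $z_\epsilon$ be the lexicographically first minimizer of $\Phi$ on $\mathcal C(\epsilon)$, and let $q_\epsilon$ be its direction.

**Theorem 2 (Wandering of the Posterior):** Assume (A1) and (A2), and let $B$ be typical. For every admissible prior:

(a) $\Pr\{Z=z_\epsilon\mid V\in\Lambda_\epsilon\}\to1$ in density.

(b) $q_\epsilon$ has a limiting distribution $\mu$, which is equivalent to $(m-k)$-dimensional Lebesgue measure on $\Lambda$.

Consequently, for every $q\in\Lambda$ there is a sequence of tolerances along which $(V,P)\to(q,\hat p(q))$. Agreement holds along no set of tolerances of positive upper density.

*Proof.* Let $\mathcal L_0$ consist of the lattices that have no nonzero point on the boundary of $\Gamma$, and for which $\Phi(u)$ takes distinct values at distinct nonzero points $(u,v)$ in $\Gamma$. Then $\sigma(\mathcal L_0)=1$. To see this, apply (F2). The boundary of $\Gamma$ is null. The set of pairs with $\Phi(u)=\Phi(u')$ is null by homogeneity, which handles independent pairs. Distinct proportional points of $\Gamma$ have different values of $\Phi$.

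Every lattice meets the interior of $\Gamma$, and $\Phi(u)$ is comparable to $\|(u,v)\|$ on $\Gamma$. So each $L\in\mathcal L_0$ has a unique nonzero point $\xi(L)\in\Gamma$ that minimizes $\Phi$. Let $q(L)$ be its direction, and let $\mu$ be the law of $q(L)$ under $\sigma$.

We claim that if $\epsilon_j\to0$ and $L_{\epsilon_j}\to L\in\mathcal L_0$, then
$$q_{\epsilon_j}\to q(L),\qquad \Pr\{Z=z_{\epsilon_j}\mid V\in\Lambda_{\epsilon_j}\}\to1. \tag{6}$$
Write $L_{\epsilon_j}=\gamma_jL$, with $\gamma_j$ tending to the identity, and put $\rho_j=\epsilon_j^{-k/d}$. Each nonzero $\xi=(u,v)\in L$ corresponds to the integer vector $z_j(\xi)=g_{\epsilon_j}^{-1}\gamma_j\xi$. By (4), $z_j(\xi)/\rho_j\to u$.

Since $\xi$ is not on the boundary of $\Gamma$, for large $j$ the vector $z_j(\xi)$ lies in $\mathcal C(\epsilon_j)$ exactly when $\xi\in\Gamma$. In that case $\Phi(z_j(\xi))/\rho_j\to\Phi(u)$. In particular $\phi_j=O(\rho_j)$.

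By (5), the members of $\mathcal C(\epsilon_j)$ with $\Phi\le2\phi_j$ all come from one finite subset of $L$. There is therefore $\delta>0$ such that, for large $j$, $z_j(\xi(L))$ is the only member with $\Phi\le(1+\delta)\phi_j$. Lemma 2 now proves (6).

Take $\epsilon=e^{-t}$ with $t$ uniform on $[0,\tau]$. As $\tau\to\infty$, the pair $(L_\epsilon,\epsilon)$ converges in law to $(L,0)$, where $L$ has law $\sigma$. Along any sequence of values of $\tau$, Skorokhod's representation makes this convergence almost sure. Then (6) gives (a), and shows that $q_\epsilon$ has limiting distribution $\mu$.

If $U\subset\Lambda$ is null, so is the set of points of $\Gamma$ with direction in $U$. Thus $\mu(U)=0$ by (F2).

For the converse, fix $q\in\Lambda\cap S$. Take an orthogonal basis of the required determinant with $b_1=s(q,0)$ and with $b_2,\dots,b_d$ of equal length. For small $s$, the latter vectors are very long. For all nearby bases of the same determinant, $b_1$ is interior to $\Gamma$ and every lattice point off the line $\mathbb Rb_1$ has length greater than one. Hence the minimizer is $b_1$, provided $s$ is small enough.

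The map from such a basis to the direction of $b_1$ is a submersion onto a neighborhood of $q$ in $\Lambda$. Every subset of that neighborhood with positive Lebesgue measure therefore has positive $\mu$-measure. Countably many such neighborhoods cover $\Lambda\cap S$, which proves (b).

The last two assertions follow from (a), (b) and Lemma 2, because $\mu$ has full support and no atoms. ∎

Thus concentration of the posterior is no evidence that the long run has been reached. We next determine how much must be known about the number of trials to reach it. One more lemma is needed.

**Lemma 4:** Let $\mathcal C_j=\mathcal C(\epsilon_j,n_j)$ be a sequence of reports with $L_{\epsilon_j}$ in a compact subset of $\mathcal L$. Put $\rho_j=\epsilon_j^{-k/d}$.

(a) $T_j\le n_j+O(\rho_j)$, uniformly over the compact set. If $n_j/\rho_j\to\infty$, the sequence is flat.

(b) Suppose $n_j/\rho_j$ is bounded and $L_{\epsilon_j}\to L$. Then the sequence is not flat. If agreement holds for some admissible prior, its $\nu^*$ is the direction of a nonzero point of $L\cap\Gamma$.

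*Proof.* (a) Let $r$ bound the covering radii, and fix $\nu\in\Lambda\cap S$. For $s>0$, choose a point of $L_{\epsilon_j}$ within $r$ of $(s\nu,0)$. By (4), the corresponding integer vector satisfies
$$\|z-s\rho_j\nu\|\le C_1\rho_j,\qquad \|Bz\|\le r\epsilon_j\rho_j .$$
Take $s=n_j/\rho_j+C_2$, with $C_2$ large and independent of $j$. Then $z$ is positive and $h(z)\ge\max(n_j,r\rho_j)$. So $z\in\mathcal C_j$ and $\|z-n_j\nu\|=O(\rho_j)$. Since $T_j\ge n_j$, both assertions follow.

(b) Suppose $z_j\in\mathcal C_j$ have size $O(\rho_j)$ and directions tending to $\nu$. By (5), a subsequence of $g_{\epsilon_j}z_j$ converges to a point of $L\cap\Gamma$. This point is nonzero by (F1), and its direction is $\nu$ by (4).

By (a), $T_j=O(\rho_j)$. Flatness would therefore supply such vectors for every $\nu\in\Lambda$, which is impossible because $L$ is countable. If agreement holds for some prior, Lemma 2 and the bound $\phi_j=O(\rho_j)$ supply such vectors for $\nu=\nu^*$. ∎

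Call $B$ *badly approximable* if there is $c>0$ with
$$\|Bz\|\ge c\|z\|^{-(d-k)/k}\quad\text{for all nonzero }z\in\mathbb Z^d .$$
For such $B$, the lattices $L_\epsilon$ stay in a compact set. Indeed, if $z\neq0$ and $\|g_\epsilon z\|\le s$, then $\|z\|\le Cs\rho$ and $\|Bz\|\le s\rho^{-(d-k)/k}$. The displayed inequality bounds $s$ below, and (F1) applies.

**Theorem 3 (Sharp Lower Bound on the Number of Trials):** Assume (A1) and (A2), and condition on both $V\in\Lambda_\epsilon$ and $N\ge n$.

(a) Let $B$ be badly approximable, and let $\epsilon_j\to0$. Agreement holds along $(\epsilon_j,n_j)$ for every admissible prior if and only if $n_j^{m+1}\epsilon_j^k\to\infty$.

(b) Let $B$ be typical. Fix any admissible prior and any measurable choice of $n=n(\epsilon)$. The posterior converges to $p^*$ in density if and only if $n(\epsilon)^{m+1}\epsilon^k\to\infty$ in density.

*Proof.* Note that $n^{m+1}\epsilon^k=(n/\rho)^d$.

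(a) Sufficiency follows from Lemmas 4(a) and 3. If the condition fails, pass to a subsequence on which $n_j/\rho_j$ is bounded and $L_{\epsilon_j}$ converges. Then apply Lemmas 4(b) and 3.

(b) Put $\theta(\epsilon)=n(\epsilon)/\rho$, regarded as a point of the compact space $[0,\infty]$. Let $\psi(\epsilon)$ be the conditional expectation of $\|P-p^*\|$. Take $\epsilon=e^{-t}$ with $t$ uniform on $[0,\tau]$.

As $\tau\to\infty$, the laws of $(L_\epsilon,\epsilon,\theta(\epsilon),\psi(\epsilon))$ are tight. Any subsequential limit has the form $(L,0,\theta,\psi)$, where $L$ has law $\sigma$. By Skorokhod's representation, we may assume almost sure convergence.

On the event $\theta=\infty$, Lemmas 4(a) and 3 give $\psi=0$. On the event $\{\theta<\infty,\ \psi=0\}$, Lemma 4(b) shows that $L$ has a nonzero point in $\mathbb R\nu^*\times\mathbb R^k$. Since $\dim E\ge2$, this subspace is null, and the event has probability zero by (F2).

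Thus, in every subsequential limit, the events $\psi=0$ and $\theta=\infty$ agree almost surely. This proves the equivalence. ∎

Part (b) allows the bound $n(\epsilon)$ to be chosen with full knowledge of the constraints and the prior. No such choice improves the threshold.

The final result gives explicit constraints for which no admissible prior yields agreement.

**Theorem 4 (Failure for Every Admissible Prior):** Assume (A1) and (A2). Let $k=1$, let $B$ be badly approximable, and condition on $V\in\Lambda_\epsilon$ alone. Then, for every admissible prior, the posterior fails to converge to $p^*$ as $\epsilon\to0$.

*Proof.* Suppose agreement holds. By Lemmas 4(a) and 2, for all small $\epsilon$ there are $y_\epsilon\in\mathcal C(\epsilon)$ with size at most $C\rho$ and direction tending to $\nu^*$. Bad approximability gives
$$|By_\epsilon|/h(y_\epsilon)\ge c\,h(y_\epsilon)^{-d}\ge c'\epsilon$$
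for some $c'>0$. Fix $0<\kappa<\min(c',1)$, and put $\epsilon_j=\kappa^j$ and $y_j=y_{\epsilon_j}$. The ratios $|By_j|/h(y_j)$ are then strictly decreasing. Hence the alternating form
$$\omega(z,z')=h(z)Bz'-h(z')Bz$$
is nonzero on $(y_j,y_{j+1})$. In particular, consecutive vectors are linearly independent.

By (5), the images of $y_j,y_{j+1},y_{j+2}$ under $g_{\epsilon_j}$ are bounded. By (4), their distances from the plane $\mathbb R\nu^*\times\mathbb R$ tend to zero. The three-dimensional volume they span therefore tends to zero.

If they were independent for infinitely many $j$, Minkowski's convex body theorem, applied to the sublattices they generate, would give arbitrarily short nonzero vectors in $L_{\epsilon_j}$. This contradicts (F1). So from some index on, all the $y_j$ lie in one plane $\Pi$.

On the rank two lattice $\Pi\cap\mathbb Z^d$, the values of $\omega$ are integer multiples of a single number. However,
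$$0<|\omega(y_j,y_{j+1})|=O(\rho_j^2\epsilon_j)=O\big(\epsilon_j^{1-2/d}\big)\to0,$$
since $d\ge3$. This is a contradiction. ∎

For an example, let $f$ take the three values $0,\ \sqrt[3]2,\ \sqrt[3]4$, and let the target be $a=1$. For a nonzero integer vector $z$,
$$Bz=-h(z)+z_1\sqrt[3]2+z_2\sqrt[3]4$$
is a nonzero algebraic integer. Its field norm has absolute value at least one, and its other two conjugates are $O(\|z\|)$. Thus $|Bz|\ge c\|z\|^{-2}$, and (A1) holds.

By Theorem 4, agreement fails for every admissible prior. By Theorem 3(a), the added information $N\ge n$ restores it for all admissible priors exactly when $n\,\epsilon^{1/3}\to\infty$.

## 5. Conclusions

The theorems of [1] concern a sample whose size is given. Under (A1) and (A2), they cannot in general be extended to a sample that is merely certain to be large. For a single average, the extension holds for all admissible priors precisely when the statistic is lattice valued.

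For typical constraints, the precision of the report already implies a sample size of order $\epsilon^{-k/(m+1)}$. A decision maker who wishes to justify minimum relative entropy by Bayesian conditioning, using a lower bound on the number of trials, needs a bound of strictly larger order. Without one, the posterior is still sharply concentrated, but its location depends on the tolerance.

Two questions remain open. The necessity proof in Theorem 1 uses strict convexity of the Euclidean norm, so it does not cover box-shaped tolerances when $k\ge2$. Also, Theorem 2 concerns almost every matrix $B$. We have not determined whether, for each fixed statistic that fails the criterion of Theorem 1, agreement fails for almost every target and every admissible prior.

## REFERENCES

1. Ben-Tal, A., D.E. Brown and R.L. Smith, "Posterior convergence under incomplete information," Technical Report 87-23 (1987), Department of Industrial and Operations Engineering, University of Michigan.

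2. Vasicek, O.A., "A conditional law of large numbers," *Annals of Probability*, 8 (1980), 142-147.

3. Van Campenhout, J. and T. Cover, "Maximum entropy and conditional probability," *IEEE Trans. on Information Theory*, 27 (1981), 483-489.

4. Csiszár, I., "Sanov property, generalized I-projection and a conditional limit theorem," *Annals of Probability*, 12 (1984), 768-793.

5. Berk, R.H., "Limiting behavior of posterior distributions when the model is incorrect," *Annals of Mathematical Statistics*, 37 (1966), 51-58.

6. Cattiaux, P. and N. Gozlan, "Deviations bounds and conditional principles for thin sets," arXiv:math/0510257.

7. Oikonomou, K.N. and P.D. Grünwald, "Explicit bounds for entropy concentration under linear constraints," arXiv:1107.6004.

8. Polson, N.G. and D. Zantedeschi, "De Finetti + Sanov = Bayes: Exchangeable prediction under moment constraints," arXiv:2509.13283.

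9. Oikonomou, K.N., "Generalized entropy concentration for counts," arXiv:1611.00297.

10. Chen, H. and A. Haynes, "Expected value of the smallest denominator in a random interval of fixed radius," *International Journal of Number Theory*, 19 (2023), 1405-1413.

11. Marklof, J., "Smallest denominators," arXiv:2310.11251.

12. Dani, S.G., "Divergent trajectories of flows on homogeneous spaces and Diophantine approximation," *Journal für die reine und angewandte Mathematik*, 359 (1985), 55-89.

13. Shapira, U. and B. Weiss, "Geometric and arithmetic aspects of approximation vectors," arXiv preprint (2022).

14. Lagarias, J.C., "Best simultaneous Diophantine approximations. I. Growth rates of best approximation denominators," *Transactions of the American Mathematical Society*, 272 (1982), 545-554.

15. Davenport, H. and W.M. Schmidt, "Approximation to real numbers by quadratic irrationals," *Acta Arithmetica*, 13 (1967), 169-176.

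16. Cover, T.M. and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.

17. Cassels, J.W.S., *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.

18. Moore, C.C., "Ergodicity of flows on homogeneous spaces," *American Journal of Mathematics*, 88 (1966), 154-178.
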